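\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cmax}{c^{\max}}
\newcommand{\pos}[1]{\left[#1\right]_+}

\title{The Exact Price of Multiple Hard Resource Limits\\
in Mixed Intrusion Detection Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomized sensing policy must respect its resource limits in every
configuration it draws. We determine what this requirement costs when there are
$d$ additive resources. Any lottery that meets the budgets on average can be
converted into one that always meets enlarged budgets, without helping the
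attacker on any route. The enlargement is a factor
\[
 \alpha_d=\frac{d+1+2\sqrt{d^2-d+1}}{3},
\]
plus $d^2$ times the largest usage of a single sensing action. For fixed $d$ and
an explicitly listed lottery, the conversion takes polynomial time. It ignores
the network and the payoffs, and it loses nothing in any monotone submodular
objective. No smaller factor suffices, and we find the exact worst-case loss at
every smaller factor. When all sensing actions have the same detection
probability, we obtain a polynomial-time defense that uses the enlarged budgets
to match the optimal mixed defense of the zero-sum graph game. Under the
Small-Set Expansion Hypothesis, doing so with any smaller factor is NP-hard for
perfect sensors. With limits on deployment cost, server load, and false alarms,
the threshold is $(4+2\sqrt7)/3\approx3.097$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

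A defender who monitors an infrastructure network gains by hiding which sensors
are active. Lin et al.~\cite{lin} model this situation as a graph game. The
defender draws a sensing configuration at random, the attacker selects routes
without seeing the draw, and the probabilities of evading successive sensors
multiply. Every draw must satisfy three limits, on deployment cost, edge server
load, and false alarms. They prove that both best response problems are NP-hard
and give heuristics without approximation guarantees.

Our question is how much additional resource an efficient algorithm needs in
order to do as well as the optimal mixed defense. We answer it for sensors with
a common detection probability, in the worst case over that probability. The
answer comes from a second question, which has no computational content and
makes sense for arbitrary sensors: how much more does it cost to satisfy several
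budgets always than to satisfy them on average?

Randomized inspection of routes goes back to Washburn and Wood~\cite{washburn}.
For several targets and one budget of perfect checkpoints, Tsai et
al.~\cite{tsai} solve a linear program over edge marginals, but sampling from
its solution can exceed the budget or lose coverage. Double-oracle
methods~\cite{jain,cerny} are exact but solve NP-hard subproblems.
Wilder~\cite{wilder} obtains a $(1-1/e)^2$ fraction of the optimal interception
payoff, up to an additive error, under a matroid constraint. Marginals can be
decomposed so as to meet route requirements when no limit is placed on
individual draws~\cite{dahan,matuschke}. For submodular objectives with several
knapsack constraints, the standard rounding methods~\cite{kulik,chekuri} pass
through product distributions, which can lose a factor $1-1/e$ against a
correlated lottery~\cite{agrawal}. The closest earlier idea is the combination
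of two solutions in Lagrangian relaxation of a single constraint, which costs a
factor $4/3$ in partial covering~\cite{konemann}. Our rounding is of that kind
when $d=1$, and $\alpha_1=4/3$.

Several resources raise a different difficulty. A basic lottery now has $d+1$
configurations, and each may overload a different resource. We deploy one of
them completely and add random portions of the others. The portions overlap
along routes, so they must be large enough to make up for the overlap while
fitting within all $d$ budgets. We write down $d+1$ candidate choices that
depend only on the probabilities in the lottery. Each gives enough detection,
and no two can violate the same budget. One of them is therefore feasible.

To state the results, let $\beta\ge1$ be the factor applied to the budgets. For
$\beta>d$, define
\begin{equation}
 \Gamma_d(\beta)=\Bigl(\sqrt{1-1/\beta}+\sqrt{1-d/\beta}\Bigr)^{-2},
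 \qquad
 \Lambda_d(\beta)=\max\left\{1,\ \Gamma_d(\beta),\
 \frac{(d+1)^{-(d+1)}}{1-d/\beta}\right\}.
 \label{eq:curve}
\end{equation}
At $\beta=d$ take limits from above, and for $\beta<d$ set both to $\infty$. Our
contributions are as follows.
\begin{enumerate}[leftmargin=2.2em,itemsep=0.25em]
\item For $\beta>d$, we convert average budgets into hard budgets that are
$\beta$ times as large, up to the usage of $d^2$ actions. Every route
non-detection probability grows by a factor of at most $\Lambda_d(\beta)$, which
equals $1$ exactly when $\beta\ge\alpha_d$ (Theorem~\ref{thm:conversion}).
Sensing types and processing modes are arbitrary.

\item We prove unconditionally that $\Lambda_d(\beta)$ is the best possible loss
for every $d$ and $\beta$ (Theorem~\ref{thm:tight}).

\item For fixed $d$ and a common detection probability, we compute in polynomial
time a defense with the same budgets and loss factor relative to the optimal
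mixed defense (Theorem~\ref{thm:algorithm}). No best response oracle is used.

\item Under the Small-Set Expansion Hypothesis, we show that a loss below
$\Gamma_d(\beta)$ is NP-hard to achieve for perfect sensors when
$\beta<\alpha_d$ (Theorem~\ref{thm:hard}). Hence $\alpha_d$ is also the
computational threshold. With three resources, the loss of our algorithm is
optimal for all $\beta\ge3.009$, and no bounded loss is achievable for
$\beta<3$.

\item For unequal detection probabilities at most $\rho<1$, we achieve loss
$1+\epsilon$ in polynomial time with budget factor
$(1+\epsilon)\rho^{-1}\ln\frac1{1-\rho}$, plus the usage of
$O(\epsilon^{-1}\log(d/\epsilon))$ actions (Theorem~\ref{thm:unequal}).
\end{enumerate}

Section~\ref{sec:model} gives the model. Section~\ref{sec:conversion} develops
the conversion, Section~\ref{sec:algorithm} applies it to the graph game, and
Section~\ref{sec:lower} contains the lower bounds. Section~\ref{sec:unequal}
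treats unequal sensors. The hardness reduction appears in the appendix.

\section{System Model and Player Strategies}
\label{sec:model}

\subsection{Network and Defender Strategies}

We use the model of~\cite{lin} with $d$ resources. An undirected graph
$G=(\mathcal V,\mathcal E)$ has disjoint sets of sources $\mathcal S$ and
targets $\mathcal T$, and each target can be reached from a source. Edge $e$
supports a set $\mathcal H_e$ of sensing actions, and $\mathcal H$ is the
disjoint union of these sets. Action $h$ has detection probability $\rho_h$ and
resource vector $c_h\in\mathbb Q_{\ge0}^d$. Let $\cmax$ be the coordinatewise
maximum of the vectors $c_h$. A configuration $z\subseteq\mathcal H$ contains at
most one action per edge and uses $c(z)=\sum_{h\in z}c_h$.

Let $B$ be a vector of budgets. A mixed strategy $\sigma$ is \emph{$B$-feasible}
if $c(z)\le B$ for every $z$ in its support. It is \emph{$B$-feasible on
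average} if $\E_{z\sim\sigma}c(z)\le B$. It is \emph{explicit} if it is given as
a list of configurations and probabilities.

The game in~\cite{lin} has $d=3$. Its false alarm constraint becomes additive
when an action is charged $-\ln(1-p^{\mathrm{fa}})$ against the budget
$-\ln(1-\bar P_{\mathrm{fa}})$. We take these additive coefficients as the
rational input. Multiplying this budget by $\beta\ge1$ gives the false alarm
limit $1-(1-\bar P_{\mathrm{fa}})^\beta\le\beta\bar P_{\mathrm{fa}}$.

\subsection{Routes and Exposure}

A route $r$ is a simple path from a source to a target. For any
$z\subseteq\mathcal H$, its non-detection probability is
\[
 q_r(z)=\prod_{e\in r}\Bigl(1-\max_{h\in z\cap\mathcal H_e}\rho_h\Bigr),
\]
where an empty maximum is zero. Keeping only a best action on each edge turns
any set into a configuration with the same values $q_r$ and no larger usage. We
may therefore work with arbitrary subsets of $\mathcal H$. The \emph{exposure}
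$q_t(\sigma)$ of target $t$ is the maximum of $\E_{z\sim\sigma}q_r(z)$ over the
routes ending at $t$.

Call $Q:2^{\mathcal H}\to\mathbb R_{\ge0}$ a \emph{loss function} if it is
nonincreasing and supermodular. Each $q_r$ is a loss function. Indeed, give each
edge $e\in r$ an independent uniform variable $\theta_e\in[0,1]$. Then
$1-q_r(z)$ is the probability of the union of the events $\{\theta_e<\rho_h\}$
over $e\in r$ and $h\in z\cap\mathcal H_e$, so it is a coverage function. More
generally, $F(\mathcal H)-F$ is a loss function for every monotone submodular
$F$.

\subsection{Utility Functions}

In the zero-sum game with one attack route~\cite{tsai,jain}, reaching $t$
undetected is worth $U(t)>0$. The defender minimizes
\[
 L(\sigma)=\max_{t\in\mathcal T}U(t)q_t(\sigma).
\]
In the game of~\cite{lin}, the attacker chooses at most one route to each
target, and payoffs add over routes. A route to $t$ with non-detection
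probability $q$ pays the attacker $\Delta_A(t)(q-\tau_t)$ and the defender
$U_D^d(t)-\Delta_D(t)q$. Here $\Delta_A(t),\Delta_D(t)>0$, and $\tau_t\in(0,1)$
is the exposure at which an attack breaks even. Define
\[
 \Psi(\sigma)=\sum_{t\in\mathcal T}\Delta_D(t)\pos{q_t(\sigma)-\tau_t}.
\]
Thus $\Psi(\sigma)=0$ exactly when no attack is profitable. If the game is zero
sum, $\Psi(\sigma)$ is the attacker's best response payoff. The function also
identifies the equilibrium defenses when the game is not zero sum.

\begin{proposition}
\label{prop:nash}
In the game of~\cite{lin}, the defender's mixed Nash strategies are exactly the
$B$-feasible minimizers of $\Psi$.
\end{proposition}
\begin{proof}
We rescale by target, in the spirit of~\cite{korzhyk}. The attacker decides
separately for each target, so replacing $\Delta_A(t)$ by $\Delta_D(t)$ leaves
its best responses unchanged. After this replacement, the sum of the two payoffs
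depends only on the attacker's action. Subtracting that sum from the defender's
payoff leaves the defender's best responses unchanged. The resulting game is
zero sum, has the same equilibria, and gives a best responding attacker
$\Psi(\sigma)$.
\end{proof}

Write $L^\star(B)$ and $\Psi^\star(B)$ for the minima over $B$-feasible
strategies. We do not treat the general-sum Stackelberg objective, which need
not be monotone in the exposures.

\section{From Average Budgets to Hard Budgets}
\label{sec:conversion}

The following theorem makes no reference to the graph.

\begin{theorem}
\label{thm:conversion}
Let $\beta>d$, and let $\sigma$ be a distribution over subsets of $\mathcal H$
that is $B$-feasible on average. There is a $(\beta B+d^2\cmax)$-feasible
distribution $\sigma'$ such that
\[
 \E_{z\sim\sigma'}Q(z)\le\Lambda_d(\beta)\,\E_{z\sim\sigma}Q(z)
 \qquad\text{for every loss function }Q.
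\]
If $d$ is fixed, $\beta$ is rational, and $\sigma$ is explicit, then an explicit
$\sigma'$ can be computed in polynomial time. Moreover, $\Lambda_d(\beta)=1$ if
and only if $\beta\ge\alpha_d$.
\end{theorem}

Throughout this section, put $\gamma=1/\beta$ and $\eta=1-d\gamma>0$.

\subsection{Deploying Portions of Configurations}

We first show how to deploy a fraction $f_i$ of each of several configurations.
The proof combines two standard tools, rounding of basic solutions and
fractional subadditivity~\cite{feige}.

\begin{lemma}
\label{lem:portions}
Let $z_1,\ldots,z_n\subseteq\mathcal H$, and let $f\in[0,1]^n$ have $\nu$
coordinates outside $\{0,1\}$. There is a random set $Z$ with at most
$(|\mathcal H|+1)^\nu$ values such that $c(Z)\le\sum_if_ic(z_i)+\nu d\,\cmax$
always, and every loss function satisfies
\begin{equation}
 \E Q(Z)\le\sum_{i=1}^ny_iQ(z_i)+Q(\emptyset)\prod_{i=1}^n(1-f_i),
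 \qquad y_i=f_i\prod_{l<i}(1-f_l).
 \label{eq:portions}
\end{equation}
For fixed $\nu$ and rational $f$, its distribution is computable in polynomial
time.
\end{lemma}
\begin{proof}
If $f_i$ is $0$ or $1$, let $Y_i$ be $\emptyset$ or $z_i$, respectively.
Otherwise, write the constant vector $f_i\one$ as a convex combination of at
most $|z_i|+1$ vertices of the polytope
\[
 \Bigl\{u\in[0,1]^{z_i}:\sum_{h\in z_i}u_hc_h=f_ic(z_i)\Bigr\}.
\]
This takes polynomial time~\cite{gls}. Draw a vertex from the combination and
let $Y_i$ be its support. Each $h\in z_i$ lies in $Y_i$ with probability at
least $f_i$. A vertex has at most $d$ fractional coordinates, so
$c(Y_i)\le f_ic(z_i)+d\,\cmax$. Draw the $Y_i$ independently and let $Z$ be
their union.

Fix a set $A$. List $z_i\setminus A$ as $h_1,h_2,\ldots$, and put
$A_j=A\cup\{h_1,\ldots,h_j\}$. Supermodularity gives
\[
 Q(A)-Q(A\cup Y_i)\ge\sum_{j:\,h_j\in Y_i}\bigl(Q(A_{j-1})-Q(A_j)\bigr).
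\]
The differences on the right are nonnegative. Taking expectations and using
$Q(A\cup z_i)\le Q(z_i)$, we obtain
\[
 \E Q(A\cup Y_i)\le f_iQ(z_i)+(1-f_i)Q(A).
\]
Apply this conditionally on $A=Y_{i+1}\cup\cdots\cup Y_n$ for $i=1,\ldots,n$ to
obtain \eqref{eq:portions}.
\end{proof}

\subsection{Choosing the Portions}

If some $f_j$ equals $1$, the last term of \eqref{eq:portions} vanishes and $y$
is a probability vector with tails $\sum_{i>m}y_i=\prod_{i\le m}(1-f_i)$. The
next lemma controls all of these tails within the budgets.

\begin{lemma}
\label{lem:key}
Let $n\le d+1$, let $x$ be a positive probability vector of length $n$, and
suppose $\sum_ix_ic(z_i)\le B$. There is $f\in[0,1]^n$ with some coordinate
equal to $1$ such that $\sum_if_ic(z_i)\le\beta B$ and
\begin{equation}
 \prod_{i\le m}(1-f_i)\le\Lambda_d(\beta)\sum_{i>m}x_i,
 \qquad m=0,\ldots,n.
 \label{eq:tails}
\end{equation}
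\end{lemma}
\begin{proof}
Suppose first that $x_j\ge\gamma$ for some $j$. Set
$f_i=x_i/\sum_{l\ge i}x_l$ for $i<j$, set $f_j=1$, and set $f_i=0$ for $i>j$.
Then $f\le\beta x$, which gives the budget bound. The product in
\eqref{eq:tails} telescopes to $\sum_{i>m}x_i$ for $m<j$ and is zero for
$m\ge j$.

Now suppose that $g_i=\gamma-x_i>0$ for all $i$. Since $d\gamma<1$, we have
$n=d+1$, and
\begin{equation}
 \sum_{i\ne j}g_i=d\gamma-(1-x_j)=x_j-\eta
 \qquad\text{for every }j.
 \label{eq:slack}
\end{equation}
For $j=1,\ldots,d+1$, define the candidate $f^j$ by
\[
 f^j_i=
 \begin{cases}
 1-g_i/x_j,&i<j,\\
 1,&i=j,\\
 0,&i>j.
 \end{cases}
\]
Its coordinates lie in $[0,1]$ by \eqref{eq:slack}.

\paragraph{Some candidate meets all budgets.}
For $j<l$ we claim that
\begin{equation}
 x_lf^l+g_lf^j\le x.
 \label{eq:pair}
\end{equation}
For $i>l$ the left side is zero, and for $i=l$ it is $x_l$. For $i<l$ it is at
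most $x_l-g_i+g_l=\gamma-g_i=x_i$. This proves \eqref{eq:pair}. If both $f^j$
and $f^l$ used more than $\beta B_k$ of resource $k$, then \eqref{eq:pair} would
give
\[
 B_k\ge\sum_ix_ic(z_i)_k>(x_l+g_l)\beta B_k=B_k.
\]
Each of the $d$ budgets is therefore violated by at most one of the $d+1$
candidates, and some candidate violates none.

\paragraph{Every candidate satisfies the tail bounds.}
Fix $j$. Only $1\le m<j$ needs proof. Let $\zeta=\sum_{i\le m}g_i/x_j$. By
\eqref{eq:slack}, $0<\zeta\le1-\eta/x_j$, so $x_j\ge\eta/(1-\zeta)$. Let $P$ be
the product and $X$ the sum in \eqref{eq:tails}. The arithmetic--geometric mean
inequality and the definition of $g_i$ give
\[
 P\le(\zeta/m)^m,
 \qquad
 X=1-m\gamma+x_j\zeta\ge1-m\gamma+\frac{\eta\zeta}{1-\zeta}.
\]
If $m=1$, the Cauchy--Schwarz inequality gives
\[
 \frac XP\ge\frac{1-\gamma}{\zeta}+\frac{\eta}{1-\zeta}
 \ge\bigl(\sqrt{1-\gamma}+\sqrt\eta\bigr)^2=\frac1{\Gamma_d(\beta)}.
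\]
If $1<m<d$, then $P\le m^{-m}\le1/(m+1)\le1-m/d\le X$. If $m=d$, then
$X\ge\eta/(1-\zeta)$, and another use of the arithmetic--geometric mean
inequality gives
\[
 \frac PX\le\frac{(\zeta/d)^d(1-\zeta)}{\eta}\le\frac{(d+1)^{-(d+1)}}{\eta}.
\]
In all three cases $P\le\Lambda_d(\beta)X$.
\end{proof}

\subsection{One Lottery for All Objectives}

\begin{proof}[Proof of Theorem~\ref{thm:conversion}]
Consider the polytope of distributions on the support of $\sigma$ that have the
same expected usage as $\sigma$. Its vertices have at most $d+1$ positive
coordinates. We write $\sigma$ as a convex combination of vertices and convert
each separately. Thus we may assume that $\sigma$ draws $z_i$ with probability
$x_i>0$ for $i\le n\le d+1$.

For each ordering $\pi$ of these sets, apply Lemma~\ref{lem:key} and then
Lemma~\ref{lem:portions} in that order. At most $d$ coordinates of $f$ are
fractional. We obtain a random set $Z^\pi$ with $c(Z^\pi)\le\beta B+d^2\cmax$,
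and a probability vector $y^\pi$ such that
$\E Q(Z^\pi)\le\sum_iy^\pi_iQ(z_i)$ for every loss function.

Take any $\ell\in\mathbb R_{\ge0}^n$. Let $\pi$ sort it, and relabel so that
$0=\ell_0\le\ell_1\le\cdots\le\ell_n$. By \eqref{eq:tails},
\[
 y^\pi\cdot\ell=\sum_{m=0}^{n-1}(\ell_{m+1}-\ell_m)\sum_{i>m}y^\pi_i
 \le\Lambda_d(\beta)\,x\cdot\ell.
\]
The minimax theorem now gives a distribution $w$ over orderings with
$\sum_\pi w_\pi y^\pi\le\Lambda_d(\beta)x$ in every coordinate. Let $\sigma'$
draw $\pi$ from $w$ and return $Z^\pi$. Since $Q\ge0$, it has the required
property. To compute $w$, minimize $\Lambda$ subject to
$\sum_\pi w_\pi y^\pi\le\Lambda x$. This linear program has at most $(d+1)!+1$
variables.

It remains to locate the threshold. Both nonconstant terms in \eqref{eq:curve}
strictly decrease with $\beta$. The equation $\Gamma_d(\beta)=1$ is equivalent
to $\gamma=2\sqrt\eta-\eta$, that is, to $2\sqrt{1-d\gamma}=1-(d-1)\gamma$.
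Squaring gives $3\beta^2-2(d+1)\beta-(d-1)^2=0$, whose positive root is
$\alpha_d$. At this root, $1=\eta+d\gamma\le2d\sqrt\eta$. Hence
$\eta\ge1/(4d^2)\ge(d+1)^{-(d+1)}$, and the third term in \eqref{eq:curve} is at
most $1$.
\end{proof}

\section{Mixed Defense with a Common Detection Probability}
\label{sec:algorithm}

In this section $\rho_h=p\in(0,1]$ for all $h$. An edge may still support
several actions with different resource vectors, such as local and offloaded
processing. Average budgets then admit an exact compact formulation, although
expected non-detection is not additive along routes.

Let $\varphi$ be the piecewise linear function with $\varphi(0)=1$ and
$\varphi(j)=(1-p)^j$ at the positive integers. It is convex and nonincreasing.
Consider the following system in the variables $x$, $D$, and $q$:
\begin{equation}
\begin{aligned}
 &x_h\ge0,\qquad x_e:=\sum_{h\in\mathcal H_e}x_h\le1,\qquad
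   \sum_hx_hc_h\le B,\\
 &D(s)=0\ \ (s\in\mathcal S),\qquad 0\le D(v)\le|\mathcal V|,\qquad
   |D(u)-D(v)|\le x_e\ \ (e=\{u,v\}),\\
 &q_t\ge\varphi(D(t))\ \ (t\in\mathcal T).
\end{aligned}
\label{eq:lp}
\end{equation}
The last line consists of at most $|\mathcal V|$ linear inequalities per target.
The proof of the next proposition extends the random-radius sampling
of~\cite{tsai} to imperfect sensors.

\begin{proposition}
\label{prop:lp}
A vector $q$ extends to a solution of \eqref{eq:lp} if and only if some $\sigma$
that is $B$-feasible on average has $q_t(\sigma)\le q_t$ for all $t$. An
explicit such $\sigma$ can be computed from a rational solution in polynomial
time.
\end{proposition}
\begin{proof}
Given $\sigma$, let $x$ be its vector of marginals. Let $D$ be the distance from
$\mathcal S$ under lengths $x_e$, truncated at $|\mathcal V|$. On a shortest
route to $t$, the number $J$ of monitored edges has mean $D(t)$. Jensen's
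inequality gives $q_t(\sigma)\ge\E\varphi(J)\ge\varphi(D(t))$.

Conversely, draw $\theta$ uniformly from $[0,1)$ and give each vertex the label
$\lfloor D(v)+\theta\rfloor$. Monitor an edge when its endpoints have different
labels. This happens with probability $|D(u)-D(v)|\le x_e$. On a monitored edge,
select action $h$ with probability $x_h/x_e$, using one further independent
uniform variable shared by all edges. The expected usage is at most $B$, and
there are at most $(|\mathcal V|+1)(|\mathcal H|+1)$ outcomes. Sources have
label zero, and adjacent labels differ by at most one. Every route to $t$ thus
has at least $\lfloor D(t)+\theta\rfloor$ monitored edges, so
\[
 q_t(\sigma)\le\E\varphi(\lfloor D(t)+\theta\rfloor)=\varphi(D(t)).\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:algorithm}
Fix $d$ and a rational $\beta>d$, and assume a common detection probability. For
each of the following guarantees, an explicit $(\beta B+d^2\cmax)$-feasible
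strategy $\sigma'$ that meets it can be computed in polynomial time:
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item $q_t(\sigma')\le\Lambda_d(\beta)q_t$ for all $t$, where $q$ is any given
rational vector of exposure bounds that some $B$-feasible strategy satisfies;
\item $L(\sigma')\le\Lambda_d(\beta)L^\star(B)$;
\item $\Psi(\sigma')\le\Psi^\star(B)$, provided that $\beta\ge\alpha_d$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), solve \eqref{eq:lp} with $q$ fixed. For (ii) and (iii), minimize
$\max_tU(t)q_t$ or $\sum_t\Delta_D(t)\pos{q_t-\tau_t}$ subject to \eqref{eq:lp}.
These are linear programs. Every $B$-feasible strategy is $B$-feasible on
average, so by Proposition~\ref{prop:lp} the first is feasible and the other two
have optima at most $L^\star(B)$ and $\Psi^\star(B)$. The same proposition turns
the solution into an explicit strategy. Apply Theorem~\ref{thm:conversion} to
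it, and use the guarantee with $Q=q_r$ for every route $r$.
\end{proof}

\section{Optimality of the Budget Factor}
\label{sec:lower}

\subsection{Extremal Chains}

Both lower bounds start from a chain of $n$ stages that the attacker crosses in
order. Closing a fraction $f_i$ of stage $i$ uses $f_ia_iu_i$, where $a_i>0$ is
the size of the stage and $u_i\in\{0,1\}^d$ marks the resources it needs. Call
$f\in[0,1]^n$ \emph{affordable} if $\sum_if_ia_iu_i\le\one$.

\begin{lemma}
\label{lem:chain}
Let $\beta\ge1$ and $1\le\Lambda<\Lambda_d(\beta)$. There are a chain with
rational sizes, a positive rational probability vector $x$, an index
$1\le m<n$, and $\delta,\xi\in(0,1/4)$ such that, with $X=\sum_{i>m}x_i$,
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item $\sum_ix_ia_iu_i\le(1/\beta-3\xi)\one$;
\item every affordable $f$ with $\max_if_i\ge1-2\delta$ has
$\prod_{i\le m}(1-f_i)\ge\Lambda X+\delta$.
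\end{enumerate}
If $\Lambda<\Gamma_d(\beta)$, then we can take $m=1$.
\end{lemma}
\begin{proof}
By compactness, it suffices to obtain $\sum_ix_ia_iu_i<\one/\beta$ in every
coordinate, together with
\begin{equation}
 \prod_{i\le m}(1-f_i)>\Lambda X
 \qquad\text{for every affordable }f\text{ with }\max_if_i=1.
 \label{eq:strict}
\end{equation}
If $\beta<d$, use $d$ stages, one per resource, with $x_i=1/d$, $m=1$, and
$1<a_i<d/\beta$. No stage can be closed completely, so \eqref{eq:strict} holds
vacuously.

If $\beta\ge d$, one of the two nonconstant terms in \eqref{eq:curve} exceeds
$\Lambda$. Select $\Gamma_d$ if it does, and otherwise the third term. Choose
$\beta'>\beta$ at which the selected term still exceeds $\Lambda$, and put
$\gamma=1/\beta'$ and $\eta=1-d\gamma$. Each of the following chains has $d+1$
stages.

\paragraph{The chain for $\Gamma_d$.}
Let $m=1$ and $\zeta=\sqrt{1-\gamma}/(\sqrt{1-\gamma}+\sqrt\eta)$. Stages $1$
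and $2$ use resource $1$ and have sizes $1$ and $\zeta$. Each other resource is
used by one further stage of size $1$. Set $x_2=\eta/(1-\zeta)$,
$x_1=\gamma-\zeta x_2$, and $x_i=\gamma$ for $i\ge3$. If $f$ is affordable and
$f_2=1$, then $1-f_1\ge\zeta=\Gamma_d(\beta')X$.

\paragraph{The chain for the third term.}
Let $m=d$. Stage $i\le d$ uses resource $i$, has size $1$, and has
$x_i=\gamma-\eta$. Stage $d+1$ uses all resources, has size $1/(d+1)$, and has
$x_{d+1}=(d+1)\eta$. If $f$ is affordable and $f_{d+1}=1$, then
\[
 \prod_{i\le d}(1-f_i)\ge(d+1)^{-d}=\frac{(d+1)^{-(d+1)}}{\eta}\,X.
\]

In both chains, $\sum_ix_i=1$ and $\sum_ix_ia_iu_i=\gamma\one$. The selected
term exceeds $1$, so $X<1$ and all $x_i$ are positive. Now increase each size
that equals $1$ slightly, and perturb all data to rational values. The usage
stays below $1/\beta$. Only the stage of size less than $1$ can be closed
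completely, so \eqref{eq:strict} holds.
\end{proof}

A \emph{lane} between two vertices is a path of length two through a private
middle vertex. A configuration \emph{closes} a lane if it monitors at least one
of the two edges. Lanes play the role of parallel edges in a simple graph.

\begin{theorem}
\label{thm:tight}
Let $\beta\ge1$, $1\le\Lambda<\Lambda_d(\beta)$, and $K\ge0$. There is an
instance with perfect sensors, resource vectors in $\{0,1\}^d$, one source, and
two targets in which some $\sigma$ is $B$-feasible on average and has
$L(\sigma)\le1$, while $L^\star(\beta B+K\one)>\Lambda$. Hence the loss factor
in Theorem~\ref{thm:conversion} cannot be improved, and no finite factor is
possible for $\beta\le d$.
\end{theorem}
\begin{proof}
Take the chain from Lemma~\ref{lem:chain} and an integer $N\ge K/\xi$ for which
all $Na_i$ are integers. Join $v_{i-1}$ to $v_i$ by $Na_i$ lanes, each edge of
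which supports a perfect sensor with resource vector $u_i$. The source is $v_0$.
The targets are $v_m$, with value $1/X$, and $v_n$, with a value greater than
$2\Lambda/(\delta(2\delta)^n)$. Let $B=(1/\beta-\xi)N\one$, so that
$\beta B+K\one\le N\one$.

The strategy that closes all of stage $i$ with probability $x_i$ is $B$-feasible
on average. It gives $v_m$ exposure $X$ and $v_n$ exposure zero.

Now take any $N\one$-feasible strategy. In each draw, the vector $f$ of closed
fractions is affordable. Call the draw \emph{leaky} if $\max_if_i<1-2\delta$.
Let the attacker choose lanes uniformly and independently. If leaky draws have
probability at least $\delta/2$, then $v_n$ has exposure at least
$(\delta/2)(2\delta)^n$. Otherwise Lemma~\ref{lem:chain}(b) applies to some
draw, so $\Lambda X+\delta\le1$, and $v_m$ has exposure at least
\begin{equation}
 (1-\delta/2)(\Lambda X+\delta)>\Lambda X.
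 \label{eq:nonleaky}
\end{equation}
In either case $L>\Lambda$.
\end{proof}

\subsection{Computational Complexity}

Theorem~\ref{thm:tight} limits any method that compares itself with average
budgets. The next theorem applies to all efficient methods. The Small-Set
Expansion Hypothesis (SSEH) of Raghavendra and Steurer~\cite{rs} states that for
every $\epsilon>0$ there is $\delta>0$ for which the following two cases are
NP-hard to distinguish in a given graph: some vertex set of volume $\delta$ has
expansion at most $\epsilon$, or all such sets have expansion at least
$1-\epsilon$.

\begin{theorem}
\label{thm:hard}
Assume SSEH. Fix $d\ge1$, a rational $\beta\ge1$, $K\ge0$, and
$1\le\Lambda<\Gamma_d(\beta)$. It is NP-hard to distinguish
\[
 L^\star(B)\le1\qquad\text{from}\qquad L^\star(\beta B+K\one)>\Lambda,
\]
even with one source, perfect sensors, resource vectors in $\{0,1\}^d$, and two
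distinct target values. For $\beta<\alpha_d$, it is also NP-hard to distinguish
$\Psi^\star(B)=0$ from $\Psi^\star(\beta B+K\one)>0$ in the zero-sum game with
multiple attack routes.
\end{theorem}
\begin{proof}
Appendix~\ref{app:hard} gives the reduction. It places a copy of a hard
expansion instance between consecutive stages of an extremal chain. If that
graph has a cheap balanced partition, the defender closes different stages in
different parts and realizes the average budgets in every draw. Otherwise the
attacker can move between the parts, and the network behaves like one chain.
\end{proof}

Theorems~\ref{thm:algorithm} and~\ref{thm:hard} agree on the threshold
$\alpha_d$ for every $d$. They also agree on the loss wherever
$\Lambda_d=\Gamma_d$. For $d=3$, the third term of \eqref{eq:curve} is at most
$\Gamma_3(\beta)$ exactly when $15\sqrt{1-3/\beta}\ge\sqrt{1-1/\beta}$, that is,
when $\beta\ge337/112\approx3.0089$.

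\section{Unequal Detection Probabilities}
\label{sec:unequal}

Theorem~\ref{thm:conversion} allows arbitrary sensors, but
Proposition~\ref{prop:lp} does not. Some restriction on the sensors is needed in
Theorem~\ref{thm:algorithm}. Assuming the Unique Games Conjecture,
Lee~\cite[Theorem~1.4]{lee} shows that for every $C$ there is a constant $l$ for
which it is NP-hard to find, within a factor $C$, a smallest edge set meeting
all $s$--$t$ paths with fewer than $l$ edges. Give each edge a free sensor with
detection probability $1-\epsilon$ and a perfect sensor of unit cost. A solution
of size $k$ gives exposure at most $\epsilon^l$ with budget $k$. Conversely, a
strategy with exposure at most $\Lambda\epsilon^l$ leaves any given short path
without a perfect sensor with probability at most $\Lambda\epsilon$. If
$\epsilon<1/(\Lambda|\mathcal V|^l)$, some configuration in its support
therefore has a perfect sensor on every short path. Under that conjecture, no
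constants $\beta$ and $\Lambda$ make Theorem~\ref{thm:algorithm}(ii) true for
arbitrary sensors, unless $\mathrm P=\mathrm{NP}$.

A constant factor is again possible when the detection probabilities stay away
from $1$. The algorithm uses the averaged logarithmic weights that Lin et
al.~\cite{lin} employ to propose attacker routes. Here they provide a lower
bound on the exposure.

\begin{theorem}
\label{thm:unequal}
Suppose that $\rho_h\le\rho$ for all $h$, where $0<\rho<1$. Let
$\lambda=\rho^{-1}\ln\frac1{1-\rho}$ and $0<\epsilon<1/2$. Given positive
rational exposure bounds $q_t$ satisfied by some strategy that is $B$-feasible
on average, one can sample in expected polynomial time from a strategy $\sigma'$
that has $q_t(\sigma')\le(1+\epsilon)q_t$ for all $t$ and is feasible for the
budgets
\[
 (1+\epsilon)\lambda B+O\bigl(\epsilon^{-1}\log(d/\epsilon)\bigr)\cmax.
\]
\end{theorem}
\begin{proof}
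Let $\epsilon'=\epsilon/8$ and $w_h=-\ln(1-\rho_h)$. For marginals $x$, give
edge $e$ the length $\ell_e=\sum_{h\in\mathcal H_e}x_hw_h$. By Jensen's
inequality, a strategy with these marginals has
$\E q_r\ge\exp(-\sum_{e\in r}\ell_e)$. Hence some $x$ satisfies the first line
of \eqref{eq:lp} and places each target $t$ at distance at least $-\ln q_t$ from
$\mathcal S$. With vertex potentials, this is a linear system. Round each $w_h$
up by at most $\epsilon'/|\mathcal V|$ and each $-\ln q_t$ down by at most
$\epsilon'$, and solve the rational system. The true distances are then at least
$-\ln q_t-2\epsilon'$.

Choose a rational $\lambda'\in[\lambda,(1+\epsilon')\lambda]$. On edge $e$,
regard $x$ as a distribution over the actions and the option of no sensing,
which has weight zero. Let $W$ be the weight drawn from it. Condition this
distribution on its heaviest part of probability $1/\lambda'$, splitting one
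atom if necessary. Action $h$ now has probability at most $\lambda'x_h$.

Let $w_0$ be the smallest weight in the retained part, and put $Y=\pos{W-w_0}$.
Then $Y$ vanishes outside that part. Since $0\le Y\le-\ln(1-\rho)$, concavity
gives $1-e^{-Y}\ge Y/\lambda$. The conditional probability of crossing $e$
undetected is therefore
\[
 e^{-w_0}\bigl(1-\lambda'\E[1-e^{-Y}]\bigr)
 \le e^{-w_0}(1-\E Y)\le e^{-w_0-\E Y}\le e^{-\ell_e}.
\]
Sampling the edges independently from these conditional distributions gives
exposures at most $e^{2\epsilon'}q_t$ and expected usage at most $\lambda'B$.

By the Chernoff bound, resource $k$ exceeds
$(1+\epsilon')\lambda'B_k+J\cmax_k$ with probability at most
$(1+\epsilon')^{-J}$. Take $J=\lceil\ln(d/\epsilon')/\ln(1+\epsilon')\rceil$,
and resample whenever some resource does so. A sample is rejected with
probability at most $\epsilon'$. The final exposures are thus at most
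$e^{2\epsilon'}q_t/(1-\epsilon')\le(1+\epsilon)q_t$.
\end{proof}

The sensors in the experiments of~\cite{lin} have $\rho\le0.805$, which gives
$\lambda<2.04$.

\section{Conclusion}

Enforcing $d$ budgets in every draw costs exactly a factor $\alpha_d$ in the
worst case, up to the usage of $d^2$ sensing actions. This holds for arbitrary
sensors and for all monotone submodular objectives at once. For a common
detection probability, the same factor lets a polynomial-time algorithm match
the optimal zero-sum mixed defense. Under SSEH and $\mathrm P\ne\mathrm{NP}$, no
smaller factor does so for perfect sensors.

Two computational questions remain. For $d\ge2$, we have not determined the best
efficiently achievable loss in the short interval where the third term of
\eqref{eq:curve} dominates, which is $3\le\beta<337/112$ for three resources. We
also have not determined the threshold for a fixed detection probability below
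$1$.

\appendix

\section{Proof of Theorem~\ref{thm:hard}}
\label{app:hard}

Describe a weighted graph by a symmetric probability distribution $\omega$ on
$W\times W$. Let $\mu(v)=\sum_u\omega(v,u)$, which we may assume positive, and
let $\operatorname{cut}(A)=\omega(A\times(W\setminus A))$. We use the following
result.

\begin{theorem}[Raghavendra, Steurer, and Tulsiani~\cite{rst}]
\label{thm:rst}
Assume SSEH. For every integer $P\ge2$, every $\delta\in(0,1)$, and every $C>0$,
there are arbitrarily small $\epsilon>0$ for which the following cases are
NP-hard to distinguish.
\begin{description}
\item[Yes:] $W$ has a partition $W_1,\ldots,W_P$ with $\mu(W_j)=1/P$ and
$\sum_j\operatorname{cut}(W_j)\le\epsilon$.
\item[No:] $\operatorname{cut}(A)\ge C\epsilon$ whenever
$\delta/2\le\mu(A)\le1-\delta/2$.
\end{description}
\end{theorem}

This is Theorem~3.5 of~\cite{rst}, combined with the Gaussian estimate in their
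Remark~3.4. With noise parameter $\epsilon_0$, their parts have expansion
$\epsilon_0+o(\epsilon_0)$ in the first case, and all sets in the stated range
have cut $\Omega_\delta(\sqrt{\epsilon_0})$ in the second.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take the chain of Lemma~\ref{lem:chain} with $m=1$, so that $X=1-x_1$. We may
take $\delta$ and $\xi$ rational. Choose $P$ so that all $Px_i$ are integers.
Apply Theorem~\ref{thm:rst} with $C=2n/\xi$ and $\epsilon\le\xi/n$. Put
\[
 M=\frac{\xi}{n\epsilon}\ge1,\qquad T=\lceil2M\rceil,\qquad
 \kappa=\frac\delta2\,\delta^n(4M)^{-nT}.
\]
These are constants, and $C\epsilon=2/M$.

\paragraph{Construction.}
Create a vertex $(v,i)$ for each $v\in W$ and $0\le i\le n$. Identify all
$(v,0)$ with the source $s$ and all $(v,n)$ with a vertex $t$. A \emph{bundle}
of weight $b$ consists of $\lceil Nb\rceil$ lanes. Add two kinds of bundles.
\begin{itemize}[leftmargin=2.2em]
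\item For each $v$ and $1\le i\le n$, a \emph{stage bundle} of weight
$a_i\mu(v)$ joins $(v,i-1)$ to $(v,i)$. Each of its edges supports a perfect
sensor with resource vector $u_i$.
\item For each $1\le i<n$ and each pair of distinct $v,v'\in W$, a \emph{cross
bundle} of weight $M\omega(v,v')$ joins $(v,i)$ to $(v',i)$. Each of its edges
supports a perfect sensor that uses one unit of resource $1$.
\end{itemize}
Choose a polynomially bounded $N$ such that $\xi N$ is at least $K$ and at least
the number of bundles. Let $B=(1/\beta-\xi)N\one$, so that
$\beta B+K\one\le N\one$. Every $(v,1)$ is a target with value $1/X$. The vertex
$t$ is a target with a constant value greater than $2\Lambda/(\delta\kappa)$.

\paragraph{A cheap partition gives a defense within the budgets.}
Assign $Px_i$ of the parts to stage $i$, and apply a uniformly random cyclic
shift to this assignment. For each $v$, close its stage bundle at the stage
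assigned to its part. Also close every cross bundle between different parts. Use
one sensor per closed lane.

In every draw, the closed stage bundles have weighted usage
$\sum_ix_ia_iu_i\le(1/\beta-3\xi)\one$. The closed cross bundles have total
weight at most $nM\epsilon=\xi$. Rounding up the bundle sizes adds at most
$\xi N$ sensors. The strategy is therefore $B$-feasible.

An undetected route cannot change parts, and each part is closed at some stage.
Thus $t$ has exposure zero. Every route begins with a lane of stage $1$, which
is closed with probability $x_1$. Thus each $(v,1)$ has exposure at most $X$,
and $L^\star(B)\le1$.

\paragraph{Without a cheap cut, a leaky configuration exposes $t$.}
Assume the No case, and fix a configuration with usage at most $N\one$. Closing
a fraction $g$ of a bundle of weight $b$ takes at least $Nbg$ sensors. Let $f_i$
be the $\mu$-average of the closed fractions of the bundles of stage $i$. Then
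$f$ is affordable. As before, call the configuration leaky if
$\max_if_i<1-2\delta$.

Fix a layer, and let $o(v,v')$ be the open fraction of its cross bundle between
$v$ and $v'$. The budget of resource $1$ gives
$\sum_{\{v,v'\}}\omega(v,v')(1-o(v,v'))\le1/M$. Consequently,
\begin{equation}
 \sum_{v\in A,\ v'\notin A}\omega(v,v')\,o(v,v')\ge\frac1M
 \qquad\text{whenever }\frac\delta2\le\mu(A)\le1-\frac\delta2.
 \label{eq:open}
\end{equation}

Consider the following random walk, which does not depend on the configuration.
Draw $v$ from $\mu$ and move from $s$ to $(v,1)$. In each layer
$1,\ldots,n-1$, take $T$ steps and then cross the next stage bundle. A step from
$v$ stays at $v$ with probability $1/2$, and otherwise moves to $v'$ with
probability $\omega(v,v')/\mu(v)$. Every bundle is crossed on an independent
uniformly random lane. We claim that, against a leaky configuration, the walk
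reaches $t$ undetected with probability at least $\kappa$.

At a given time, call $A\subseteq W$ \emph{$\theta$-reached} if, for each
$v\in A$, the walk is at $v$ and still undetected with probability at least
$\theta\mu(v)$. Suppose that $A$ is $\theta$-reached and satisfies the size
condition in \eqref{eq:open}. For $v'\notin A$, put
\[
 I(v')=\sum_{v\in A}\omega(v,v')\,o(v,v')\le\mu(v'),
 \qquad
 A'=\Bigl\{v'\notin A:I(v')\ge\frac{\mu(v')}{2M}\Bigr\}.
\]
By \eqref{eq:open}, $1/M\le\mu(A')+1/(2M)$, so $\mu(A')\ge1/(2M)$. After one
step, $A\cup A'$ is $\theta/(4M)$-reached. Any $\theta$-reached set, whatever
its size, is also $\theta/(4M)$-reached after one step, because the walk may
stay in place. It follows that $T$ steps turn a $\theta$-reached set of measure
at least $\delta/2$ into a $\theta(4M)^{-T}$-reached set of measure greater than
$1-\delta/2$.

Let $O_i$ be the set of $v$ whose bundle at stage $i$ has open fraction at least
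$\delta$. In a leaky configuration, $\mu(O_i)\ge\delta$ for every $i$. After the
first stage, $O_1$ is $\delta$-reached. At the end of each layer, the reached
set meets the next set $O_i$ in measure at least $\delta/2$. Crossing that stage
from the intersection multiplies $\theta$ by at least $\delta$. Induction over
the $n$ stages proves the claim.

\paragraph{Without a cheap cut, every defense has a large loss.}
Take any $N\one$-feasible strategy. Each outcome of the walk contains a route to
$t$ among its edges. If leaky draws have probability at least $\delta/2$, then
$t$ has exposure at least $\delta\kappa/2$, and $L>\Lambda$. Otherwise, consider
only the first lane of the walk. It is a route to some $(v,1)$ and is open with
probability $\E[1-f_1]$. By Lemma~\ref{lem:chain}(b) and \eqref{eq:nonleaky},
this probability exceeds $\Lambda X$. Some target $(v,1)$ therefore has exposure
greater than $\Lambda X$, and again $L>\Lambda$.

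\paragraph{Multiple attack routes.}
If $\beta<\alpha_d$, then $\Gamma_d(\beta)>1$, so we may take $\Lambda=1$. Both
target values exceed $1$. Set $\tau_t=U_D^d(t)=1/U(t)$ and
$\Delta_A(t)=\Delta_D(t)=1$ for every target. This game is zero sum, and
$\Psi(\sigma)=0$ if and only if $L(\sigma)\le1$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{lin}
X.~Lin, Z.~Zhang, Z.~Zhang, K.~S. Chan, and G.~Xue, ``Resource-aware intrusion
detection in infrastructure networks: A game-theoretic approach,''
arXiv:2608.06655, 2026.

\bibitem{washburn}
A.~Washburn and K.~Wood, ``Two-person zero-sum games for network interdiction,''
\emph{Operations Research}, vol.~43, 1995.

\bibitem{tsai}
J.~Tsai, Z.~Yin, J.~Kwak, D.~Kempe, C.~Kiekintveld, and M.~Tambe, ``Urban
security: Game-theoretic resource allocation in networked physical domains,'' in
\emph{Proc. AAAI}, 2010.

\bibitem{jain}
M.~Jain, D.~Korzhyk, O.~Van\v{e}k, V.~Conitzer, M.~P\v{e}chou\v{c}ek, and
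M.~Tambe, ``A double oracle algorithm for zero-sum security games on graphs,''
in \emph{Proc. AAMAS}, 2011.

\bibitem{cerny}
J.~\v{C}ern\'y, C.~K. Ling, C.~Kroer, and G.~Iyengar, ``Layered graph security
games,'' arXiv:2405.03070, 2024.

\bibitem{wilder}
B.~Wilder, ``Equilibrium computation and robust optimization in zero sum games
with submodular structure,'' in \emph{Proc. AAAI}, 2018. arXiv:1710.00996.

\bibitem{dahan}
M.~Dahan, S.~Amin, and P.~Jaillet, ``Probability distributions on partially
ordered sets and network interdiction games,'' \emph{Mathematics of Operations
Research}, vol.~47, 2022.

\bibitem{matuschke}
J.~Matuschke, ``Decomposition of probability marginals for security games in
abstract networks,'' in \emph{Proc. IPCO}, 2023.

\bibitem{kulik}
A.~Kulik, H.~Shachnai, and T.~Tamir, ``Approximations for monotone and
non-monotone submodular maximization with knapsack constraints,''
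arXiv:1101.2940, 2011.

\bibitem{chekuri}
C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen, ``Dependent randomized rounding for
matroid polytopes and applications,'' arXiv:0909.4348, 2009.

\bibitem{agrawal}
S.~Agrawal, Y.~Ding, A.~Saberi, and Y.~Ye, ``Correlation robust stochastic
optimization,'' in \emph{Proc. SODA}, 2010.

\bibitem{konemann}
J.~K\"onemann, O.~Parekh, and D.~Segev, ``A unified approach to approximating
partial covering problems,'' \emph{Algorithmica}, vol.~59, 2011.

\bibitem{korzhyk}
D.~Korzhyk, Z.~Yin, C.~Kiekintveld, V.~Conitzer, and M.~Tambe, ``Stackelberg
vs.\ Nash in security games: An extended investigation of interchangeability,
equivalence, and uniqueness,'' \emph{Journal of Artificial Intelligence
Research}, vol.~41, 2011.

\bibitem{feige}
U.~Feige, ``On maximizing welfare when utility functions are subadditive,''
\emph{SIAM Journal on Computing}, vol.~39, 2009.

\bibitem{gls}
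M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric Algorithms and
Combinatorial Optimization}. Springer, 1988.

\bibitem{rs}
P.~Raghavendra and D.~Steurer, ``Graph expansion and the unique games
conjecture,'' in \emph{Proc. STOC}, 2010.

\bibitem{lee}
E.~Lee, ``Improved hardness for cut, interdiction, and firefighter problems,''
arXiv:1607.05133, 2016.

\bibitem{rst}
P.~Raghavendra, D.~Steurer, and M.~Tulsiani, ``Reductions between expansion
problems,'' in \emph{Proc. CCC}, 2012. Numbering as in arXiv:1011.2586.

\end{thebibliography}
\end{document}
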